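# CHECKPOINT COMPLEXITY OF CVAR-CONSTRAINED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Controlling tail risk requires reacting to the risk cost accumulated so far, but quantities such as wear, dose and exposure are known only when they are measured. Existing guarantees for Conditional Value-at-Risk (CVaR)-constrained reinforcement learning (RL) assume a measurement at every step. We determine how many measurements, or *checkpoints*, are needed. To match the fully observed optimum within $\varepsilon$ under $d$ CVaR constraints with level $\alpha$ and threshold $\tau$, the worst-case expected number of checkpoints per episode is $\Theta\big(\frac{\tau}{\alpha\varepsilon^{d+1}}\big)$. This does not depend on the horizon or on the numbers of states and actions. The upper bound follows from an emulation theorem: every fully observed policy can be run from sparse checkpoints with *exactly* the same law of state-action paths and nearly the same CVaR. For an unknown MDP with one constraint, two checkpoints per training episode suffice to learn such a policy with polynomially many episodes. When total costs are bounded, the dependence on the horizon is polylogarithmic. With one checkpoint per episode, $\exp(\Omega(\varepsilon^{-2/3}))$ episodes are necessary.

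## 1 INTRODUCTION

Safety-critical decision problems ask for good average performance together with a limit on rare bad outcomes. A standard measure of those outcomes is CVaR, which satisfies (Rockafellar & Uryasev, 2002)

$$\mathrm{CVaR}_\alpha(X)=\min_{\nu\in\mathbb R}\Big\{\nu+\tfrac1\alpha\mathbb E(X-\nu)^+\Big\}.\tag{1}$$

Anonymous (2026) gave finite-sample guarantees for minimizing an expected performance cost subject to a CVaR constraint on a cumulative risk cost. That work rests on a structural theorem: some optimal policy is Markovian once the state is augmented with the risk cost incurred so far.

Executing such a policy requires measuring the risk cost at each of the $H$ steps. A robot knows its position at every control cycle, but learns the damage to its joints only at an inspection. The gap is largest in the long-horizon regime $\tau\ll H$, which Anonymous (2026) singles out. We therefore ask how often risk must be measured in order to control it.

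Two difficulties arise. First, the physical state keeps moving between checkpoints. By the time a cost is discovered, the action that would have compensated for it may be unavailable. Second, errors accumulate. One could simulate the hidden costs and reset the simulated total at each checkpoint. When costs are rare, the expected error of a reset is comparable to the expected cost of the block, and these errors add up to order $\tau$.

We avoid resets altogether. The agent keeps a private random vector, the *reservoir*. It draws simulated costs out of the reservoir and pays the true costs in at each checkpoint. We construct one narrow reservoir law that has every sufficiently small sum of independent costs as a convolution factor. This makes the simulated costs exactly correctly distributed and restores the reservoir's law at each checkpoint. The error over the whole episode is then the difference of two reservoir values.

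Our contributions are as follows.

1. We prove that every fully observed policy has an exact emulation from sparse checkpoints (Theorem 4.2). The same method shows that a reporting delay of $D$ steps changes CVaR by $O(\sqrt{D/\alpha})$, whatever the horizon (Corollary 4.3).
2. We show that the checkpoint complexity is $\Theta(\tau/(\alpha\varepsilon^{d+1}))$, with no logarithmic gap, for $\tau\ge2$, $\alpha\le1/2$ and small $\varepsilon$ (Theorems 6.1 and 7.1). For one constraint this is $\Theta(\tau/(\alpha\varepsilon^2))$.
3. We show that two is the smallest number of checkpoints per training episode that permits polynomial sample complexity against the fully observed optimum (Theorems 6.2 and 7.2).

Complete proofs are in the Appendix.

## 2 RELATED WORK

**CVaR-Constrained and Risk-Sensitive RL.** State augmentation for CVaR was developed by Bäuerle & Ott (2011). It underlies the regret bounds of Wang et al. (2023) and Chen (2026), and the PAC bounds of Anonymous (2026). These works observe costs at every step, both during learning and during execution. We keep their fully observed benchmark while removing most of the observations.

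**Aggregated Feedback.** Efroni et al. (2021) learn from episode totals, and Du et al. (2025) from segment totals. Chen et al. (2025) separate outcome feedback from per-step feedback under function approximation. Their objectives are expectations, so the optimal policy needs no reward observations during execution.

**Limited Adaptivity.** The closest results we know are the block-adaptive policies for stochastic knapsack and related problems (Bhalgat et al., 2011; Li & Yuan, 2013; Fu et al., 2018). They use $\mathrm{poly}(1/\varepsilon)$ rounds of adaptivity and lose a small part of the objective. Those problems have no separately observed state that evolves randomly between rounds. Our result covers arbitrary tabular MDPs, preserves the objective exactly, and has a matching lower bound.

**Sources of Our Techniques.** Ruzsa & Székely (1983) showed that convolution can make a signed function of positive integral nonnegative, and Pomatto et al. (2020) applied this idea to stochastic dominance. Lemma 4.1 uses a uniform, quantitative form of it. The reservoir also resembles a universal catalyst (van Dam & Hayden, 2003) and the feedback buffers of Joulani et al. (2013). Our learning analysis uses least-squares confidence sets (Russo & Van Roy, 2013), the elliptical potential (Abbasi-Yadkori et al., 2011), and an uncertainty test in the style of Li et al. (2008).

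## 3 PROBLEM FORMULATION

Let $\mathcal M=(\mathcal S,\mathcal A,H,P,z,C)$ be an episodic tabular MDP with $S$ states, $A$ actions and a fixed initial state. At a pair $x=(s,a)$, the environment independently draws:

- a next state from $P_x$;
- a performance cost in $[0,1]$ with mean $z(x)$;
- a risk cost in $[0,1]^d$ with law $\mu_x=C(\cdot\mid x)$, whose coordinates may be dependent.

Write $f(\pi)$ for the expected total performance cost and $C^\pi=\sum_{h=1}^Hc_h$ for the total risk cost. A *fully observed* policy may use the entire past. The benchmark is

$$f^*=\min_{\pi\text{ fully observed}}f(\pi)\quad\text{s.t.}\quad\mathrm{CVaR}_\alpha(C_i^\pi)\le\tau\ \text{ for all }i\in[d].\tag{2}$$

We assume that the problem is feasible and the minimum is attained. The case $d=1$ is the problem of Anonymous (2026).

A *checkpoint policy* sees states, actions and performance costs, but not risk costs. After step $h$, having seen the next state, it may take a checkpoint, which reveals $c_1+\dots+c_h$.

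**Definition 3.1** (Checkpoint Complexity). A policy is *$\varepsilon$-accurate* if $f(\pi)\le f^*+\varepsilon$ and $\mathrm{CVaR}_\alpha(C_i^\pi)\le\tau+\varepsilon$ for all $i$. For a given MDP, take the infimum of the expected number of checkpoints over its $\varepsilon$-accurate checkpoint policies. The *checkpoint complexity* $q_d(\tau,\alpha,\varepsilon)$ is the supremum of this number over feasible MDPs of all sizes and horizons.

Constants in $\lesssim,\asymp,O,\Omega,\Theta$ depend only on $d$. The norm $|\cdot|$ is Euclidean, and $\widehat u(t)=\int e^{it\cdot y}u(dy)$. For a list $b$ of state-action pairs, $\mu_b$ is the convolution of their risk cost laws, and $m(b)=\mathbb E_{Y\sim\mu_b}\|Y\|_1$. We write $bx$ for the list $b$ followed by $x$.

## 4 EXACT EMULATION FROM SPARSE CHECKPOINTS

**Lemma 4.1** (Universal Reservoir). *For $\alpha,\varepsilon\in(0,1]$ there are a probability density $\rho$ on $\mathbb R^d$ and numbers*

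$$m_0\asymp\alpha\varepsilon^{d+1},\qquad 1\le\Lambda\lesssim\alpha^{-1/2}\varepsilon^{-5/4},\qquad m_0\Lambda\le1/32,$$

*with the following properties.*

*(i) $\widehat\rho$ vanishes outside the ball $|t|\le\Lambda$, and $R\sim\rho$ satisfies $\mathbb E(|R|-\varepsilon/3)^+\le\alpha\varepsilon/6$.*

*(ii) Let $\mu$ be the law of a sum $Y$ of any finite number of independent $[0,1]^d$-valued vectors, with $\mathbb E\|Y\|_1\le m_0$. Then $\widehat\mu$ has no zero in that ball. The quotient $\widehat\rho/\widehat\mu$, extended by zero, is the Fourier transform of a probability density.*

Call a list $b$ *light* if $m(b)\le m_0$, and let $\rho_b$ be the density given by (ii). Thus $\rho_\emptyset=\rho$. Comparing Fourier transforms gives

$$\rho_b*\mu_b=\rho\quad(b\text{ light}),\qquad\rho_b=\rho_{bx}*\mu_x\quad(bx\text{ light}).\tag{3}$$

For a density $\lambda$ and a law $\mu$, the operation $\mathrm{Split}(U;\lambda,\mu)$ draws $\tilde c$ from the law proportional to $\lambda(U-c)\mu(dc)$ and returns $(U-\tilde c,\tilde c)$. If the normalizer is zero, it draws $\tilde c\sim\mu$. By Bayes' rule, when $U\sim\lambda*\mu$, the two outputs are independent with laws $\lambda$ and $\mu$.

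**Algorithm 1** $\mathrm{Emulate}(\pi)$

1. Draw $R\sim\rho$ and set $b=\emptyset$.
2. For $h=1,\dots,H$:
   - Choose $a_h$ by applying $\pi$ to the *virtual history*, in which $\tilde c_1,\dots,\tilde c_{h-1}$ replace the true risk costs. Execute it and put $x=(s_h,a_h)$.
   - If $bx$ is light, set $(R,\tilde c_h)\leftarrow\mathrm{Split}(R;\rho_{bx},\mu_x)$ and $b\leftarrow bx$.
   - Otherwise take a checkpoint, and let $Y$ be the true cost since the previous one. Set $(R,\tilde c_h)\leftarrow\mathrm{Split}(R+Y;\rho,\mu_x)$ and $b\leftarrow\emptyset$.

The emulator treats $\pi$ as a black box. It uses the cost laws but not the transition kernel.

**Theorem 4.2** (Exact Emulation). *For every fully observed policy $\pi$, the policy $\pi'=\mathrm{Emulate}(\pi)$ induces the same joint law of states, actions and performance costs as $\pi$. It takes at most $\sum_hm(x_h)/m_0$ checkpoints, and*

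$$\big|\mathrm{CVaR}_{\alpha'}(C_i^{\pi'})-\mathrm{CVaR}_{\alpha'}(C_i^\pi)\big|\le\varepsilon\qquad\text{for all }i\in[d],\ \alpha'\in[\alpha,1].$$

**Corollary 4.3** (Delayed Reports). *Suppose risk costs are reported on a fixed schedule, singly or as sums over disjoint groups of steps. Suppose at most $D\ge1$ costs are unreported whenever an action is chosen. Then every fully observed policy can be emulated from these reports with the same law of state-action paths, and with each $\mathrm{CVaR}_\alpha$ changed by $O(\sqrt{D/\alpha})$.*

## 5 A TWO-CHECKPOINT LEARNING ALGORITHM CVAR-TC

Now let $d=1$, and let $P,z,C$ be unknown.

**Assumption 5.1.** There is a known $B\ge1$ such that, under every policy, the total risk cost and the total performance cost are almost surely at most $B$.

This always holds with $B=H$. Let $\mathfrak M$ be the class of models that satisfy it, and let $M^*$ be the true model. Superscripts indicate the model. By Anonymous (2026, Theorem 4.1), every policy has a counterpart with the same $f$ and the same law of $C^\pi$ that uses only the step, the state and the cumulative risk cost. The learner searches over these policies.

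### 5.1 Pieces and Measurements

Apply Lemma 4.1 with accuracy $\varepsilon/2$. Given a model $M$, Algorithm 1 cuts a path $\omega$ into *pieces*: each light list $b$ that is pending at a checkpoint, each closing pair $x$, and the final light list. A path that is possible under $M$ has total mean cost at most $B$. It therefore has at most $Q=2\lfloor B/m_0\rfloor+1$ pieces.

A *training episode* for $(M,\pi)$ runs $\pi$ on virtual costs drawn from the cost laws of $M$. It draws $j$ uniformly from $[Q]$ in advance and takes checkpoints just before and after the $j$-th piece. This can be done online, because the agent can draw its next action before deciding on a checkpoint.

In episode $k$, let $\omega_k$ be the path, $b_k$ the measured piece, $Y_k$ the true cost of that piece, and $Z_k$ the total performance cost. If there is no $j$-th piece, $b_k$ is empty and $Y_k=0$.

### 5.2 Confidence Sets and Stopping

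Let $K$ be the episode budget and $\gamma$ a small absolute constant. Put

$$\eta=\frac\gamma\Lambda\Big(\frac{\alpha\varepsilon}{BQ^2}\Big)^2,\qquad n_0=\Big\lceil\frac1\eta\log\frac{3K}\delta\Big\rceil,\qquad\beta=32\log\frac{3(|\mathcal G|+2)(3KH)^{2SA}}\delta+6,$$

where $\mathcal G\subset[-2\Lambda,2\Lambda]$ is an $\eta$-net of size $O(\Lambda/\eta)$. We use the following statistics.

| Statistic | Observation $U_k$ | Prediction $F_k(M)$ |
|---|---|---|
| performance | $Z_k/B$ | $\sum_{x\in\omega_k}z^M(x)/B$ |
| mean | $Y_k/B$ | $m^M(b_k)/B$ |
| frequency $t\in\mathcal G$ | $e^{itY_k}$ | $\widehat\mu^M_{b_k}(t)$ |

Discard any model with a past prediction of modulus greater than one. The confidence set $\mathcal K$ consists of the remaining models in $\mathfrak M$ that meet two conditions:

- For each statistic, $\sum_k|U_k-F_k(M)|^2$ is within $\beta$ of its infimum over the remaining models.
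- For each pair $x$, $N(x)\,\mathsf h(\bar P_x,P_x^M)\le\beta$.

Here $N(x)$ is the visit count, $\bar P$ is the empirical kernel, and $\mathsf h(p,q)=\frac12|\sqrt p-\sqrt q|^2$.

A new episode is *informative* if two members of $\mathcal K$ differ by more than $\eta$ in some prediction for it, or if $\sum_h(N(x_h)+1)^{-1}>\eta/\beta$.

**Algorithm 2** CVaR-TC

1. Start a round. Compute $\mathcal K$ and $N$ from all past episodes, and keep them fixed during the round.
2. Among pairs $(M,\pi)$ with $M\in\mathcal K$ and $\pi$ feasible in $M$, choose one that minimizes $f^M(\pi)$ to within $\varepsilon/2$.
3. Run up to $n_0$ training episodes for $(M,\pi)$. At the first informative one, return to Step 1.
4. If none is informative, return $\mathrm{Emulate}(\pi)$ built from the cost laws of $M$. If it ever calls for more than $\lfloor B/m_0\rfloor$ checkpoints, it aborts and finishes the episode arbitrarily.

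## 6 THEORETICAL GUARANTEES

**Theorem 6.1** (Checkpoint Complexity Upper Bound). *For all $\alpha,\varepsilon\in(0,1]$, every feasible MDP has a checkpoint policy with performance cost exactly $f^*$, constraint violation at most $\varepsilon$, and $O\big(\frac\tau{\alpha\varepsilon^{d+1}}\big)$ checkpoints in expectation.*

*Proof.* Apply Theorem 4.2 to an optimal policy. The path law is unchanged, and a mean is at most the corresponding CVaR. Hence $\mathbb E\sum_hm(x_h)\le d\tau$. □

**Theorem 6.2** (Sample Complexity Upper Bound). *Let $d=1$, $0<\varepsilon\le\min\{1,\tau\}$ and $\delta\in(0,1)$, and suppose Assumption 5.1 holds. There is a budget*

$$K=\widetilde O\Big(S^2A^2\big(B/(\alpha\varepsilon)\big)^{O(1)}\Big)$$

*for which the following holds with probability at least $1-\delta$. CVaR-TC stops within $K$ episodes, using at most two checkpoints in each. Its output is $\varepsilon$-accurate and takes $O(\tau/(\alpha\varepsilon^2))$ checkpoints in expectation. Here $\widetilde O$ hides polylogarithmic factors in $S,A,H,B,1/\alpha,1/\varepsilon$ and $1/\delta$.*

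For bounded totals, the number of risk measurements in the entire training process is therefore polylogarithmic in $H$. The exponent of $B/(\alpha\varepsilon)$ is large, and we do not claim that Step 2 is computationally efficient.

*Proof sketch.* True costs reach the emulator only after being added to a reservoir with bandwidth $\Lambda$. It is therefore enough to learn their characteristic functions on a bounded interval. On a light piece these functions are close to one, so their logarithms are well defined and linear in the visit counts. A potential argument then bounds the number of informative episodes. Once such episodes are rare, the emulator behaves almost as it would in the optimistic model. □

## 7 LOWER BOUNDS

**Theorem 7.1** (Checkpoint Complexity Lower Bound). *Let $\tau\ge2$, $\alpha\le1/2$ and $\varepsilon\le1/(1440(2d+1))$. There is a known, feasible MDP with two actions in which every $\varepsilon$-accurate policy takes $\Omega\big(\frac\tau{\alpha\varepsilon^{d+1}}\big)$ checkpoints in expectation. In this range, therefore,*

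$$q_d(\tau,\alpha,\varepsilon)=\Theta\Big(\frac\tau{\alpha\varepsilon^{d+1}}\Big).$$

*Proof sketch.* Rare hidden losses take one of about $\varepsilon^{-d}$ sizes. The size currently at risk is public and changes at random times. The agent can offset only a loss of the current size. If it misses a loss just before a change, it must either wait for that size to return or accept a mismatch. Accuracy allows only an $O(\alpha)$ fraction of the losses to be missed. This forces about $1/\alpha$ checkpoints per change, and the instance has about $\tau\varepsilon^{-(d+1)}$ changes. □

**Theorem 7.2** (One Training Checkpoint Is Insufficient). *Let $d=1$, $\alpha=1/2$, $\varepsilon\le1/20$ and $n=\lfloor(20\varepsilon)^{-2/3}\rfloor$. There are two feasible MDPs with $S=H=3$, $A=2n+1$ and a common threshold such that the following holds. Suppose a learner takes at most one checkpoint per episode and, on each MDP, returns an $\varepsilon$-accurate policy with probability at least $3/4$. Then its episode budget is at least $4^n/2$, even if its output may be fully observed.*

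## 8 CONCLUSION AND FUTURE WORK

The fully observed optimum of a CVaR-constrained MDP can be matched with a number of risk measurements that does not grow with the horizon, and we determined that number up to constants. Three questions remain open: the optimal sample complexity with two training checkpoints, an efficient implementation of the learner, and the exact checkpoint complexity when $\tau$ is much smaller than a single cost.

# Appendix

## A CONSTRUCTION OF THE RESERVOIR (PROOF OF LEMMA 4.1)

We first work in rescaled units. For $L\ge1$, define

$$V(y)=(1+|y|)^{d+1/2}(1+|y|/L),\qquad\ell(X)=\mathbb E\big[(|X|^2\wedge1)V(X)\big].$$

**Lemma A.1.** *There is $\gamma_0>0$, depending only on $d$, with the following property. For every $L\ge1$ and $\kappa\in(0,1]$, there are $T\asymp\kappa^{-1/2}$ with $T\ge1$ and a probability density $\rho$ such that:*

*(i) $\widehat\rho$ is supported in $|t|\le T$, and $\mathbb E_{R\sim\rho}(|R|-2)^+\lesssim\kappa\sqrt L$.*

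*(ii) If $X\sim\mu$ has mean zero and $\ell(X)\le\gamma_0\kappa$, then $\widehat\mu\ne0$ on $|t|\le T$. The quotient $\widehat\rho/\widehat\mu$, extended by zero, is the Fourier transform of a probability density.*

*Proof.* Fix real, even Schwartz functions $F$ and $\chi$ as follows. The function $F$ is a probability density with $\widehat F$ supported in the unit ball. For example, normalize the square of a real, even Schwartz function whose transform is supported in the ball of radius $1/2$. The transform $\widehat\chi$ equals one on the unit ball and vanishes outside the ball of radius two.

Write $F_T(y)=T^dF(Ty)$, and define $\chi_T$ likewise. Put $T=\sqrt{\Gamma/\kappa}$, where $\Gamma\ge1$ is chosen in Step 2. The implicit constants in Steps 1 and 2 do not depend on $\Gamma$.

*Step 1: a signed quotient.* Define

$$W(y)=\big(1+T(|y|\wedge1)\big)^2V(y),\qquad\|u\|_W=\int|u|W.$$

Both $V$ and $W$ are submultiplicative. Hence

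$$\|u*v\|_W\le\|u\|_W\|v\|_W,\qquad\|u(\cdot-x)\|_W\le W(x)\|u\|_W.$$

Since $W(y/T)\le(1+|y|)^{d+4}$, we have $\|F_T\|_W\lesssim1$ and $\|\nabla^j\chi_T\|_W\lesssim T^j$ for $j\le2$. It follows that

$$\|\chi_T(\cdot-x)-\chi_T+x\cdot\nabla\chi_T\|_W\lesssim T^2(|x|^2\wedge1)V(x).\tag{4}$$

For $|x|\le1/T$, this is Taylor's theorem. For $|x|>1/T$, the triangle inequality bounds the left side by a constant times $W(x)+T|x|$, which suffices because $T(|x|\wedge1)\ge1$.

Let $J=\chi_T-\chi_T*\mu$. Since $\mathbb EX=0$, averaging (4) gives $\|J\|_W\lesssim T^2\ell(X)\le\Gamma\gamma_0$. Once $\Gamma$ is fixed, choose $\gamma_0$ so that $\|J\|_W\le1/2$. Then

$$G=\sum_{j\ge0}F_T*J^{*j}\qquad\text{satisfies}\qquad\|G\|_W\le2\|F_T\|_W\lesssim1.$$

On $|t|\le T$ we have $\widehat J=1-\widehat\mu$ and $|\widehat J|\le1/2$. There $\widehat\mu\ne0$ and $\widehat G=\widehat F_T/\widehat\mu$. Elsewhere $\widehat G=0$. Thus $G*\mu=F_T$, which gives $\int G=1$ and $\int yG(y)\,dy=0$.

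*Step 2: positivity.* Let

$$w(y)=(1+|y|^2)^{-(2d+1)/4}(1+|y|^2/L^2)^{-1/2}.$$

Uniformly in $L$, we have $w\asymp1/V$ and $\int w\asymp1$, and the first two derivatives of $\log w$ are bounded. Submultiplicativity gives $w(y-x)\lesssim w(y)V(x)$.

Fix a smooth probability density $g_0$ supported in the unit ball, and put

$$g=(1-\kappa)g_0+\kappa w\Big/\!\int w.$$

Then $g\gtrsim\kappa w$, and $|\nabla^jg|\lesssim w$ for $j\le2$. Use Taylor's theorem for $|x|\le1$ and the triangle inequality otherwise to obtain

$$|g(y-x)-g(y)+x\cdot\nabla g(y)|\lesssim w(y)(|x|^2\wedge1)V(x)\le w(y)W(x)/T^2.$$

Integrate against $G(x)$, which has mass one and mean zero. This yields

$$|g*G-g|\lesssim w/T^2=\kappa w/\Gamma.$$

Choose $\Gamma$ large enough that $|g*G-g|\le g$. Then $g*G$ is a probability density. With $\rho=g*F_T$, its transform is $\widehat\rho/\widehat\mu$. This proves (ii).

*Step 3: tails.* Write $R=R_1+R_2/T$, with $R_1\sim g$ and $R_2\sim F$. Since $(u-1)^+\le u^2$,

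$$\mathbb E(|R|-2)^+\le\mathbb E(|R_1|-1)^++\frac{\mathbb E|R_2|^2}{T^2}\lesssim\kappa\int_0^\infty\frac{r^{-1/2}}{1+r/L}\,dr+\kappa\lesssim\kappa\sqrt L.\qquad\square$$

*Proof of Lemma 4.1.* Take $L=6/\varepsilon$. Choose $\kappa\asymp\alpha/\sqrt L$ small enough that the tail bound in Lemma A.1 is at most $\alpha$.

Let $\bar m=\mathbb E\|Y\|_1\le1$, $U=Y-\mathbb EY$ and $X=LU$. Then

$$(|X|^2\wedge1)V(X)\lesssim L^{d+1/2}\big(|U|+|U|^{d+2}\big)\lesssim L^{d+1/2}(e^{|U|}-1).$$

We have $|U|\le\|Y\|_1+\bar m$, and $e^v\le1+e^dv$ for $v\in[0,d]$. By independence of the summands,

$$\mathbb Ee^{|U|}-1\le e^{(e^d+1)\bar m}-1\lesssim\bar m.$$

Hence $\ell(X)\lesssim L^{d+1/2}\bar m$. Lemma A.1(ii) therefore applies whenever $\bar m\le m_0$, where $m_0$ is a small constant times $\alpha L^{-(d+1)}$.

Divide the reservoir by $L$, and translate the quotient by $-\mathbb EY$. This proves (i) and (ii) with $\Lambda=LT\asymp\alpha^{-1/2}\varepsilon^{-5/4}$. Decreasing the constant in $m_0$ ensures $m_0\Lambda\le1/32$. □

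## B EXACT EMULATION (PROOFS OF THEOREM 4.2 AND COROLLARY 4.3)

*Proof of Theorem 4.2.* Let $Y_b$ be the true cost of the pending list $b$. We prove the following invariant by induction on the step:

$$\text{Given the virtual history, }R\text{ and }Y_b\text{ are independent, with laws }\rho_b\text{ and }\mu_b.\tag{5}$$

It holds initially. The action, next state and performance cost depend only on the virtual history and fresh randomness, so conditioning on them preserves (5). The new true cost $c_h\sim\mu_x$ is conditionally independent of $R$ and $Y_b$.

Suppose $bx$ is light. By (3), $R\sim\rho_{bx}*\mu_x$. The split therefore produces independent variables with laws $\rho_{bx}$ and $\mu_x$. They are jointly independent of $Y_b+c_h\sim\mu_{bx}$.

Suppose $bx$ is not light. By (3), $R+Y_b+c_h\sim\rho*\mu_x$. The split produces independent variables with laws $\rho$ and $\mu_x$, and the pending list becomes empty.

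In both cases $\tilde c_h$ has conditional law $\mu_x$, and (5) survives conditioning on it. Thus the virtual history has exactly the law of a history of $\pi$. In particular, $\tilde C=\sum_h\tilde c_h$ has the law of $C^\pi$.

Let $R_0$ be the initial reservoir, and let $R_*=R+Y_b$ at the end of the episode. By (3) and (5), $R_*$ has law $\rho$ and is independent of the virtual history. Splitting preserves sums, so

$$C^{\pi'}=\tilde C+R_*-R_0.\tag{6}$$

Lemma 4.1(i) and (1) give $\mathrm{CVaR}_{\alpha'}(|R|)\le\varepsilon/2$ for $R\sim\rho$ and $\alpha'\ge\alpha$. Monotonicity and subadditivity of CVaR now give the two-sided bound.

Finally, the checkpoints close disjoint lists, each with $m(bx)>m_0$. This bounds their number. □

*Proof of Corollary 4.3.* Use Lemma A.1 with $L=1$ and $\kappa=\alpha$. Let $Y$ be a sum of at most $D+1$ independent costs, and let $\sigma\ge\sqrt D$. Put $X=(Y-\mathbb EY)/\sigma$. Hoeffding's inequality gives

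$$\ell(X)\lesssim\mathbb E|X|^2+\mathbb E|X|^{d+2}\lesssim D/\sigma^2.$$

Scale the reservoir by a suitable $\sigma\asymp\sqrt{D/\alpha}$. Then $\rho_b$ exists for every list of at most $D+1$ pairs.

At each step, use the light branch of Algorithm 1. When the cost of a sublist $b'$ is reported, add it to $R$ and delete $b'$ from $b$. Since $\rho_b*\mu_{b'}=\rho_{b\setminus b'}$, the same induction shows that, given the virtual history, $R\sim\rho_b$ and the unreported costs are mutually independent with their original laws. Hence (6) holds, with $\mathrm{CVaR}_\alpha(|R_0|)=\mathrm{CVaR}_\alpha(|R_*|)\lesssim\sigma$. □

## C PAC ANALYSIS (PROOF OF THEOREM 6.2)

We analyze the first $K$ episodes. Quantities without a model superscript refer to $M^*$, except for the quotient densities, which belong to the model used by the emulator. The choice of $\eta$ ensures $B\eta\le m_0$.

### C.1 Concentration

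**Lemma C.1.** *With probability at least $1-2\delta/3$, every confidence set contains $M^*$. On the same event, each member $M$ satisfies, for every statistic and every pair $x$,*

$$\sum_{k\text{ past}}|F_k(M)-F_k(M^*)|^2\le4\beta,\qquad\mathsf h(P_x^M,P_x)\le\frac{5\beta}{N(x)+1}.\tag{7}$$

*Proof.* Actions in a training episode do not depend on that episode's true costs. Given the past, the path and the measured piece, $U_k$ therefore has mean $F_k(M^*)$. Also $|U_k|\le1$.

Fix a statistic and a model. Project the model's predictions onto the unit disc, which changes nothing for a model that has not been discarded. Put

$$X_k=|U_k-F_k(M)|^2-|U_k-F_k(M^*)|^2,\qquad v_k=|F_k(M)-F_k(M^*)|^2.$$

Conditionally, $\mathbb EX_k=v_k$, while $X_k^2\le16v_k$ and $|X_k|\le4$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{-X_k/32}\le e^{-v_k/64}$. By Ville's inequality, with probability at least $1-\delta'$ and at all times,

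$$\sum X_k\ge\tfrac12\sum v_k-32\log(1/\delta').$$

Each prediction is $H$-Lipschitz, in the sup norm, in $SA$ parameters from the unit disc. Take a union bound over the statistics and over a $1/(KH)$-net of size at most $(3KH)^{2SA}$. Rounding to the net changes each $X_k$ and $v_k$ by at most $4/K$. Thus, with probability at least $1-\delta/3$, all models satisfy $\sum X_k\ge\frac12\sum v_k-\beta$. So $M^*$ meets the least-squares condition, and the first bound in (7) follows.

After $n$ visits to $x$, the method of types gives

$$\Pr\big(n\,\mathrm{KL}(\bar P_x\|P_x)>\beta\big)\le(n+1)^Se^{-\beta}$$

(Cover & Thomas, 2006, Section 11.2). Use $\mathsf h\le\mathrm{KL}$ and a union bound over $x$ and $n\le KH$. With probability at least $1-\delta/3$, the true kernel meets the transition condition. The triangle inequality for $\sqrt{\mathsf h}$ then gives $N(x)\mathsf h(P^M_x,P_x)\le4\beta$. Adding $\mathsf h\le1\le\beta$ proves the second bound. □

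### C.2 The Number of Informative Episodes

**Lemma C.2.** *Let $v_1,\dots,v_l\in\mathbb R^{SA}$ have norm at most $H$, and let $0<a^2\le D$. Suppose that for each $k$ some $\theta_k\in\mathbb C^{SA}$ satisfies*

$$|v_k\cdot\theta_k|\ge a,\qquad|\theta_k|^2+\sum_{i<k}|v_i\cdot\theta_k|^2\le D.$$

*Then $l\le2SA(D/a^2)\log(1+lH^2)$.*

*Proof.* Put $\Sigma_k=I+\sum_{i<k}v_iv_i^\top$. Cauchy–Schwarz gives $v_k^\top\Sigma_k^{-1}v_k\ge a^2/D$. Hence $(1+a^2/D)^l\le\det\Sigma_{l+1}\le(1+lH^2)^{SA}$. □

Work on the event of Lemma C.1. Each informative episode ends a round, so its data enter all later confidence sets. Assign each such episode to the first of the following causes that applies.

*Visit counts.* Over the round, $\sum_x\log(1+N(x))$ increases by at least $\log(1+\eta/\beta)$. This happens at most $2SA\beta\eta^{-1}\log(1+KH)$ times.

In the remaining cases, some member $M_k$ of the confidence set differs from $M^*$ by more than $\eta/2$ in one prediction.

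*Performance or mean.* These predictions are linear in the visit counts of the path or piece. Apply Lemma C.2 separately to each statistic, with $\theta_k$ the parameter difference divided by $B$. By (7), we may take $a=\eta/2$ and $D=5\beta$.

*Frequency $t$, closing pair.* The prediction is linear in the indicator vector of the pair. The same values of $a$ and $D$ apply.

*Frequency $t$, light piece.* The mean test did not fire, so every member of $\mathcal K$ gives $b_k$ a mean of at most $m_0+B\eta\le2m_0$. In particular, $|t|m^M(b_k)\le1/8$ for $M=M_k$ and for $M=M^*$.

Define $\psi_x^M=\log\widehat\mu_x^M(t)$ if $|t|m^M(x)\le1/2$, and $\psi_x^M=0$ otherwise. Since $|\widehat\mu_x^M(t)-1|\le|t|m^M(x)$,

$$|\psi_x^M|\le\min\{1,\,2|t|m^M(x)\}.$$

Let $v_b$ be the count vector of $b$. If $|t|m^M(b)\le1/4$, then $\widehat\mu_b^M(t)=\exp(v_b\cdot\psi^M)$, and the exponent lies in the disc of radius $1/2$. On this disc,

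$$\tfrac13|u-u'|\le|e^u-e^{u'}|\le2|u-u'|.$$

Put $\theta_k=\psi^{M_k}-\psi^{M^*}$. Then $|v_{b_k}\cdot\theta_k|\ge\eta/4$. For an earlier episode $i$ in the same class, there are two cases.

- If $|t|m^{M_k}(b_i)\le1/4$, then $|v_{b_i}\cdot\theta_k|\le3|\widehat\mu^{M_k}_{b_i}(t)-\widehat\mu_{b_i}(t)|$.
- Otherwise $m^{M_k}(b_i)>2m(b_i)$, and
$$|v_{b_i}\cdot\theta_k|\le2|t|\big(m^{M_k}(b_i)+m(b_i)\big)\le12\Lambda\big(m^{M_k}(b_i)-m(b_i)\big).$$

By (7), Lemma C.2 applies with $D=O(\beta\Lambda^2B^2)$.

Summing over all causes bounds the number of informative episodes by

$$I=O\big(SA\beta\Lambda^3B^2\eta^{-3}\log(1+KH^2)\big).$$

Both $I$ and $n_0$ depend polylogarithmically on $K$. Some $K=\widetilde O(S^2A^2\Lambda^3B^2\eta^{-4})$ therefore satisfies $(I+1)n_0\le K$. The algorithm stops within this budget, which has the stated form.

### C.3 Accuracy of the Output

Within a round, episodes are conditionally i.i.d. If each is informative with probability greater than $\eta$, the round passes the stopping test with probability at most $\delta/(3K)$. Outside a further event of probability $\delta/3$, an episode for the final pair $(M,\pi)$ is thus informative with probability at most $\eta$. Since $M^*\in\mathcal K$, we also have $f^M(\pi)\le f^*+\varepsilon/2$.

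Histories below record states, actions and virtual risk costs. Let $\mathbb Q$ be their law in a training episode, and let $\mathbb Q^M$ be the law of $\pi$ in $M$. These differ only in the transition kernel.

*Step 1: transitions.* By (7), the sum $\sum_h\mathsf h(P^M_{x_h},P_{x_h})$ exceeds $5\eta$ with $\mathbb Q$-probability at most $\eta$. Let $\mathbb Q'$ use $P^M$ while the running sum, including the current pair, is at most $5\eta$, and use $P$ afterwards.

The Hellinger affinity of one transition is $1-\mathsf h$. Backward induction shows that the affinity of $\mathbb Q$ and $\mathbb Q'$ is at least $1-5\eta$. Hence $\mathrm{TV}(\mathbb Q,\mathbb Q')\le\sqrt{10\eta}$. The laws $\mathbb Q'$ and $\mathbb Q^M$ agree until the switch, which has $\mathbb Q'$-probability at most $\eta+\sqrt{10\eta}$. Therefore

$$\mathrm{TV}(\mathbb Q,\mathbb Q^M)\le8\sqrt\eta.$$

Call a path *good* if it has at most $Q$ pieces and no choice of $j\in[Q]$ makes it informative. A path fails to be good with $\mathbb Q$-probability at most $Q\eta+8\sqrt\eta$.

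*Step 2: one addition to the reservoir.* On a good path, each piece has mean at most two under both $M$ and $M^*$. Its two characteristic functions are therefore 2-Lipschitz, and they differ by at most $5\eta$ on $[-2\Lambda,2\Lambda]$.

A list $b'$ whose cost is added to the reservoir consists of at most two pieces. Put $u=\chi_\Lambda*(\mu^M_{b'}-\mu_{b'})$, with $\chi$ as in Appendix A. Fourier inversion gives $\|u\|_\infty\lesssim\Lambda\eta$, and the mean bounds give $\int|y||u(y)|\,dy\lesssim1$. Splitting the integral at $|y|=(\Lambda\eta)^{-1/2}$ gives $\|u\|_1\lesssim\sqrt{\Lambda\eta}$. Every quotient density satisfies $\rho_b=\rho_b*\chi_\Lambda$, so

$$\|\rho_b*(\mu^M_{b'}-\mu_{b'})\|_1\lesssim\sqrt{\Lambda\eta}.\tag{8}$$

*Step 3: all additions.* Unread costs do not affect the emulator, so we may generate them at the moment they are added to $R$. Then the pair (virtual history, current reservoir) is a Markov chain. Send aborted runs to a separate absorbing state. There are at most $Q$ additions, including the final one that defines $R_*$.

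Let hybrid $j$ use the true transitions, the cost laws of $M$ for the first $j$ additions, and the true cost laws afterwards. Hybrids $j-1$ and $j$ agree before addition $j$, and (5) holds up to that point with the cost laws of $M$. They use identical kernels after it. By (8), their total variation distance is $O(\sqrt{\Lambda\eta}+Q\eta)$.

Hybrid zero is the returned policy. By Appendix B, the last hybrid gives (virtual history, $R_*$) the law $\mathbb Q\otimes\rho$, except for an abort of probability at most $8\sqrt\eta$. Under the returned policy, this pair is therefore within total variation distance

$$\varepsilon_1\asymp Q^2\sqrt{\Lambda\eta}$$

of $\mathbb Q^M\otimes\rho$. Enlarge the constant so that $\varepsilon_1$ also bounds $\eta$ and the $\mathbb Q^M$-probability that the path is not good. For small $\gamma$, we have $B\varepsilon_1\le\alpha\varepsilon/8$.

*Step 4: conclusion.* On good paths, the true and modeled expected performance totals differ by at most $B\eta$. True totals are at most $B$. Thus

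$$f(\pi^{\rm out})\le f^M(\pi)+3B\varepsilon_1\le f^*+\varepsilon.$$

Let $\nu\ge0$ attain (1) for $\pi$ in $M$, and put $a=\varepsilon/6$. On a run that does not abort, (6) gives

$$(C^{\pi^{\rm out}}-\nu-2a)^+\le\min\big\{B,\ (\tilde C-\nu)^++(R_*-a)^+\big\}+(-R_0-a)^+.$$

On an aborted run, the left side is at most $B$. Since $\mathbb E_\rho(|R|-a)^+\le\alpha\varepsilon/12$, Eq. (1) yields

$$\mathrm{CVaR}_\alpha(C^{\pi^{\rm out}})\le\tau+\varepsilon/3+\varepsilon/6+B\varepsilon_1/\alpha\le\tau+\varepsilon.$$

The expected number of checkpoints is at most $(\tau+B\varepsilon_1)/m_0=O(\tau/(\alpha\varepsilon^2))$. □

## D PROOFS FOR SECTION 7

### D.1 Proof of Theorem 7.1

*The instance.* Set

$$n=\Big\lfloor\frac1{720(2d+1)\varepsilon}\Big\rfloor,\quad r=2\Big\lfloor\frac1{2\alpha}\Big\rfloor,\quad N=\lfloor\tau\rfloor,\quad W=n^{d+1}r,\quad T=NW,\quad p=\frac1{4W}.$$

Then $n,r,N\ge2$ and $r\le1/\alpha$. Let $\Delta=1/(2n)$ and $\mathcal X=\{1/2+j\Delta:j\in[n]\}^d$.

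The episode proceeds in rounds. Round $t$ has a public size $X_t\in\mathcal X$, with $X_1$ fixed, and consists of two steps.

1. The agent incurs the hidden risk cost $\xi_tX_t$, where the $\xi_t$ are i.i.d. Bernoulli$(p)$.
2. The agent chooses whether to *claim*. A claim adds $X_t$ to a credit $G$, which starts at zero.

After $N$ claims the account closes, and later rounds have neither costs nor claims. After each round, the size is redrawn uniformly with probability $1/r$ and is otherwise unchanged. The number of rounds is independent and uniform on $[T]$. It is revealed only after the last claim decision, by stopping after round $t$ with probability $1/(T-t+1)$.

Let $\bar G$ be the sum of $p\|X_t\|_1$ over the rounds that began with an open account. Thus $\bar G\le dN/4$. After the last round, the agent pays

$$\text{risk cost }\ \tau\mathbf 1-G,\qquad\text{performance cost }\ \big(\|G\|_1-\bar G+dN\big)/\alpha.$$

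Both are nonnegative. They are spread evenly over $\lceil2d\tau/\alpha\rceil$ steps, so every per-step cost lies in $[0,1]$. An absorbing zero-cost state follows. The state records the step, the stage, the size, the number of claims, $G$ and $\bar G$. This is a finite MDP with horizon $2T+\lceil2d\tau/\alpha\rceil$.

Let $Z_t$ be the hidden costs minus the credit after round $t$, and let $Z$ be its final value. The total risk cost is $\tau\mathbf 1+Z$. Since $\mathbb E\bar G$ equals the expected $\ell_1$ norm of the total hidden cost,

$$f(\pi)=\Big(dN-\sum_i\mathbb EZ^{(i)}\Big)\Big/\alpha.$$

The fully observed policy that claims exactly when a loss occurs has $Z=0$. It is feasible, so $f^*\le dN/\alpha$.

*Accuracy forces a small discrepancy.* An $\varepsilon$-accurate policy satisfies $\sum_i\mathbb EZ^{(i)}\ge-\alpha\varepsilon$ and $\mathbb EZ^{(i)}\le\mathrm{CVaR}_\alpha(Z^{(i)})\le\varepsilon$. Hence $\mathbb EZ^{(i)}\ge-d\varepsilon$.

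Because $Z^{(i)}\in\Delta\mathbb Z$, some $\nu\in\Delta\mathbb Z$ attains (1). We have $\nu\le\varepsilon$ and $\nu+(\mathbb EZ^{(i)}-\nu)/\alpha\le\varepsilon$. Since $\alpha\le1/2$, these imply $|\nu|\le(2d+1)\varepsilon<\Delta$. Thus $\nu=0$, so $\mathbb E(Z^{(i)})^+\le\alpha\varepsilon$. Using $|u|=2u^+-u$,

$$\mathbb E\|Z\|_1\le e_0:=(2d+1)\alpha\varepsilon.$$

From now on, condition on the episode lasting all $T$ rounds. The stopping round is independent and unannounced, so

$$\sum_{t=1}^T\mathbb E\|Z_t\|_1\le Te_0.\tag{9}$$

*Rounds without a checkpoint.* Fix $t\le T/2$. Suppose there is no checkpoint between the two steps of round $t$. Then one of four cases holds.

(a) $Z_{t-1}\ne0$. This has probability at most $2n\,\mathbb E\|Z_{t-1}\|_1$.

(b) $Z_{t-1}=0$ and the account is closed. The first coordinate of the accumulated hidden cost then exceeds $N/2$. Its mean is at most $pT/2=N/8$, so this has probability at most $1/4$.

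(c) $Z_{t-1}=0$, the account is open, and the agent claims. This event is independent of $\xi_t$. If $\xi_t=0$, then $\|Z_t\|_1>1/2$. The case therefore has probability at most $4\,\mathbb E\|Z_t\|_1$.

(d) $Z_{t-1}=0$, the account is open, and the agent does not claim. Call this event $E_t$. It is determined by the earlier coins, the sizes up to round $t$, and the agent's randomness.

To bound the last case, let $E'_t$ be the event that $E_t$ holds and

$$\xi_t=1,\qquad\xi_u=0\ \text{ for }t<u<t+W,\qquad X_u\ne X_t\ \text{ for }t<u<t+n^dr/2.$$

The window $[t,t+W)$ lies within $[T]$ because $W\le T/2$. The size changes after round $t$ with probability at least $1/(2r)$. It then returns with probability $1/(n^dr)$ in each round. Union bounds give

$$\Pr(E'_t)\ge\Pr(E_t)\cdot p\cdot\frac34\cdot\frac1{4r}.$$

On $E'_t$, we have $Z_t=X_t$, and no further loss occurs in the window. All coordinates of all sizes lie in $(1/2,1]$. So the discrepancy can return to zero in the window only at the first claim, and only if that claim has size $X_t$.

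If it never returns to zero, the sum of $\|Z_u\|_1$ over the window is at least $W\Delta=n^dr/2$. If it does, then $Z_u=X_t$ for the first $n^dr/2$ rounds, and the sum is at least $n^dr/4$.

Windows of distinct events $E'_t$ that occur together are disjoint, since each contains exactly one successful coin, at its start. By (9),

$$\frac{n^dr}4\cdot\frac{3p}{16r}\sum_{t\le T/2}\Pr(E_t)\le Te_0,\qquad\text{and so}\qquad\sum_{t\le T/2}\Pr(E_t)\le86nrTe_0.$$

Adding the four cases, the expected number of rounds $t\le T/2$ without such a checkpoint is at most

$$T/8+(86nr+2n+4)Te_0\le T/8+90nrTe_0\le T/4.$$

At least $T/4$ of these rounds therefore contain a checkpoint in expectation. In the actual episode, each is reached with probability at least $1/2$. The expected number of checkpoints is thus at least $T/8\gtrsim\tau/(\alpha\varepsilon^{d+1})$. □

### D.2 Proof of Theorem 7.2

Let $\lambda$ be the law of $\mathrm{Bin}(2n,1/2)-n$, and put $\lambda_\pm(k)=(1\pm(-1)^k)\lambda(k)$. These are symmetric probability laws. Let $a_\pm$ be their first absolute moments.

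Write $X\sim\lambda$ as $X'+X''$, where $X''$ is independent of $X'$ and has probabilities $(1/4,1/2,1/4)$ on $\{-1,0,1\}$. Direct calculation gives $\mathbb E[(-1)^X|X|\mid X']=-\frac12\mathbf 1\{X'=0\}$. Therefore

$$a_--a_+=\Pr(X'=0)=\binom{2n-2}{n-1}4^{1-n}\ge\frac1{2\sqrt n}.$$

The absolute coefficients of $((1-u^2)/4)^{2n}$ sum to $4^{-n}$, so

$$\mathrm{TV}(\lambda*\lambda_+,\lambda*\lambda_-)=4^{-n}.\tag{10}$$

The MDP is a chain of three states.

1. The first has risk cost $(n+X_1)/(2n)$, with $X_1\sim\lambda$, under every action.
2. In the second, action $j\in\{-n,\dots,n\}$ has risk cost $(n-j)/(2n)$ and performance cost $(n+j)/(2n)$.
3. The third has risk cost $(n+X_3)/(2n)$. In one instance, $X_3\sim\lambda_+$ under action zero and $X_3\sim\lambda_-$ under every other action. The other instance exchanges the two laws.

All other performance costs are zero. Put $\tau=3/2+a_+/(2n)$. Choosing $j=X_1$ and then the law $\lambda_+$ is feasible and has $f=1/2$.

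By (1), $\mathrm{CVaR}_{1/2}(Y)=\mathbb EY+\min_\nu\mathbb E|Y-\nu|$. Every policy has $f(\pi)+\mathbb EC^\pi=2$. If it selects $\lambda_-$ with probability $q$, the symmetry of $X_3$ gives

$$f(\pi)+\mathrm{CVaR}_{1/2}(C^\pi)\ge2+\frac{a_++q(a_--a_+)}{2n}.$$

For an $\varepsilon$-accurate policy, the left side is at most $2+a_+/(2n)+2\varepsilon$. Hence $q\le8n^{3/2}\varepsilon<1/2$. The instances agree before the third step, so no policy is accurate in both.

A checkpoint before the third cost reveals nothing about the instance. If the only checkpoint comes after that cost, all actions were chosen without seeing $X_1$, and the checkpoint reveals only $X_1+X_3$. By (10), the laws of $K$ episodes under the two instances are within total variation distance $K4^{-n}$. Success probability $3/4$ on both requires this distance to be at least $1/2$. Thus $K\ge4^n/2$. □
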